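# Shot Noise Restores Parameter Identifiability of Projected Quantum Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The ideal projected Gaussian kernel sees a feature map only up to rigid motions, so it can lose parameters that the features retain. An experiment evaluates this kernel on sample means. We ask which losses persist in the expectation of that estimator. Suppose first that different Pauli observables have independent outcomes. Then, for every shot number $N\ge1$, every bandwidth, and every circuit whose gate angles are polynomial in the data, the mean kernel determines all input-dependent features up to signs and order. No metric design or appended feature is needed. Suppose instead that commuting observables are measured jointly and that the features are rationally independent modulo constants. Then the generic rank of the mean kernel equals the Fisher rank of the entire outcome distribution, apart from an explicitly bounded number of shot numbers and, for each remaining one, finitely many bandwidths. Exceptional shot numbers are unavoidable: a family with $m$ observables has ideal rank one and reaches rank $2^{m+1}-2$, but only when $N\ge2^{m/2+1}-2$.

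## 1. Introduction

A projected quantum kernel compares two inputs through the distance between their vectors of Pauli expectation values [2]. A parameter that moves all these vectors by a common rigid motion has no effect on the kernel. Park, Jeong, Shim and Yoon [1] characterized this loss and, for specific circuits, recovered the missing directions by changing the metric or appending nonlinear features. They then asked how well finite shots resolve the recovered directions.

We study an earlier step. A device supplies sample means, and the usual estimator inserts them into the Gaussian. Its expectation is a second positive semidefinite kernel, which depends on the number of shots. Does this *mean kernel* have the same blind directions as the ideal one? It does not, and what it identifies depends on how the observables are grouped for measurement.

**Global recovery from independent outcomes.** If each observable is measured on its own copies, the mean kernel is a product with one factor per feature. We prove that this factorization is unique (Theorem 1). Two circuits with the same mean kernel have the same input-dependent features, up to signs and order. The ambiguity is therefore finite at every finite $N$, although it is the whole Euclidean group at $N=\infty$. The theorem has no genericity assumption. It includes products of parameters and data, which lie outside the fixed-basis theory of [1].

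**Recovering correlations from joint outcomes.** If commuting observables share shots, the mean kernel also depends on their correlations. Under a rational independence condition, it generically detects every parameter direction that changes the outcome distribution, outside the exceptions stated in Theorem 5. A kernel built from one-qubit averages can thus identify parameters that occur only in many-qubit correlations. The necessary number of shots can be exponential (Proposition 9).

**Exact ranks.** Table 1 applies these results to families from [1]. In the first row, the unmodified experiment exceeds the rank-three ceiling that holds for the ideal kernel under every fixed metric and affine expansion.

| Family and readout | Ideal rank [1] | Mean kernel rank |
|---|---|---|
| Hubregtsen, four qubits, one layer, local Z | $2$ | $4$ |
| ChebyshevRx, two qubits, two layers, local XYZ | $4$ | $6$ |
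| Kyriienko type, $n$ qubits, local XYZ | $\le3n-2$ | $3n$ |
| Kyriienko type, $n$ qubits, all Pauli words | $0$ | $3n$ |

*Table 1. Generic ranks with unit weights and separately measured observables, for every $N\ge1$ and $\gamma>0$ (Proposition 10). The first row also holds when all four qubits are measured together.*

**Relation to prior work.** The closest work is [1]. It notes that outcome probabilities and sampling variances can vary along a null direction of the ideal kernel. Its finite-shot analysis uses an unbiased distance estimator, whose mean keeps all those null directions. Other studies treat shots as a source of estimation error, either in kernel entries [3, 4] or in Fisher matrices [5]. Postprocessing of exact means cannot detect a direction that leaves those means fixed [6].

Averaging a kernel over noisy inputs is a standard construction [7], and the resulting bias of Gaussian affinities is studied in [8]. That fluctuations can reveal parameters hidden from averages is familiar in systems biology [9]. Our contribution is to determine what survives when the fluctuations are compressed into one expected kernel value per input pair.

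The proof of Theorem 1 compares zero divisors in a product identity. This technique is used in rigidity theorems for holomorphic isometries into products [10, 11]. Those theorems concern canonical metrics on symmetric spaces, whereas our factors come from binomial sampling and are evaluated on arbitrary circuit features. The proof of Theorem 5 combines the Hamilton–Jacobi description of mean-field free energies [12] with theorems of Ax [13] and Gabrielov [14].

**Scope.** All results concern exact expectations and unit feature weights. Theorem 1 is global, while Theorem 5 is a statement about generic differential rank. Neither asserts good conditioning or better prediction.

## 2. Mean kernel specification and ranks

Let $\theta$ range over an open connected box, and let the input domain $D$ be a nonempty open subset of a Euclidean space. Fix distinct nonidentity Pauli observables $O_1,\dots,O_m$, with features $f_{\theta,j}(x)=\operatorname{Tr}[\rho_\theta(x)O_j]$.

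A *schedule* partitions the observables into commuting groups. One *shot* measures each group on a fresh copy of the state and returns $\sigma\in\{\pm1\}^m$ with law $\pi_{\theta,x}$. We say that *outcomes are independent* if every $\pi_{\theta,x}$ is a product law. This always holds for *separate measurement*, in which each group is a singleton.

Let $\widehat f_\theta(x)$ be the average of $N$ shots. For $\gamma>0$, define

$$
k_{N,\theta}(x,y)=\mathbb E\,e^{-\gamma\|\widehat f_\theta(x)-\widehat f_\theta(y)\|^2},\qquad
k_{\infty,\theta}(x,y)=e^{-\gamma\|f_\theta(x)-f_\theta(y)\|^2}.\tag{1}
$$

The two averages use independent shots, even when $x=y$. Thus $k_N$ is an inner product of averaged Gaussian feature vectors and is positive semidefinite. It gives the expected off-diagonal entries of the usual estimated Gram matrix.

We assume throughout that $\pi_{\theta,x}$ is defined for all real $x$ and is a finite sum

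$$
\pi_{\theta,x}(\sigma)=\sum_l c_l(\theta,\sigma)\,e^{i\phi_l(\theta,x)}.\tag{2}
$$

Here each $\phi_l$ is a real polynomial in $x$, and its coefficients and the $c_l$ are analytic in $\theta$. This holds whenever the data enter through gates $e^{-i\alpha(\theta,x)H}$ with $H$ fixed and $\alpha$ polynomial in $x$. Ancillas and fixed noise channels are allowed. Encodings through $\arccos x_j$ are included by taking these angles as the input coordinates.

For an analytic family of functions $G_\theta$, the rank at $\theta$ is the dimension of the span of the functions $\partial_{\theta_j}G_\theta$. Its maximum, the *generic rank*, is attained on an open set of full measure. Write $r_N$, $r_\infty$, $r_{\rm feat}$ and $r_{\rm out}$ for the generic ranks of $k_N$, $k_\infty$, $f$ and $\pi$. The last is the generic rank of the classical Fisher information summed over sufficiently many inputs. The chain rule gives

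$$
r_\infty\le r_{\rm feat}\le r_{\rm out},\qquad r_N\le r_{\rm out}.\tag{3}
$$

## 3. Identifiability with independent outcomes

Let $\xi$ be a centered Gaussian variable with variance $2\gamma/N^2$, and put $\lambda=e^{-4\gamma/N^2}$. We have $e^{-\gamma t^2}=\mathbb E e^{iN\xi t}$, and a random sign with mean $p$ has characteristic function $\cos\xi+ip\sin\xi$. Independent outcomes therefore give

$$
k_N(x,y)=\prod_{j=1}^m\kappa\big(f_j(x),f_j(y)\big),\qquad
\kappa(p,q)=\mathbb E\big[(\cos\xi+ip\sin\xi)^N(\cos\xi-iq\sin\xi)^N\big].\tag{4}
$$

The polynomial $\kappa$ is real and symmetric, and $\kappa(-p,-q)=\kappa(p,q)$. For one shot it equals $\frac{1+\lambda}2(1+\tau pq)$, where $\tau=\tanh2\gamma$.

For example, the state $R_y(\theta+x)|0\rangle$ has an ideal XYZ kernel that is independent of $\theta$. Its one-shot mean kernel is proportional to

$$
1+\tau\cos(x-y)+\frac{\tau^2}8\big[\cos(2x-2y)-\cos(4\theta+2x+2y)\big].
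$$

This determines $\theta$ modulo $\pi/2$, and a shift by $\pi/2$ is a signed permutation of the features. The next theorem shows that no circuit can make such dependence cancel among its factors.

**Theorem 1 (Global identifiability).** *Fix $N\ge1$ and $\gamma>0$. Let $f$ and $\tilde f$ be the feature maps of two circuits satisfying (2), at any parameter values, with independent outcomes. Their mean kernels agree on $D\times D$ if and only if both of the following hold:*

1. *Their nonconstant features agree up to signs and order, counted with multiplicity.*
2. *The products of $\kappa(a,a)$ over their constant features $a$ are equal.*

*Proof.* Sufficiency follows from (4). For necessity it is enough to prove the first condition, since (4) then gives the second.

Each feature is a finite combination of functions $e^{i\phi(x)}$, with $\phi$ a real polynomial and $\phi(0)=0$. Exponentials of distinct such polynomials are linearly independent on any open set. Let $\Gamma$ be the free abelian group generated by the phases that occur. Equality of the kernels is then an identity in the group algebra of $\Gamma\times\Gamma$.

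Choose a homomorphism $\chi:\Gamma\to\mathbb Z$ that is injective on the finite set consisting of zero and these phases. The substitution

$$
e^{i\phi(x)}\mapsto z^{\chi(\phi)},\qquad e^{i\phi(y)}\mapsto w^{\chi(\phi)}
$$

preserves the identity and is injective on the span of $1$ and the features. It sends each nonconstant feature to a nonconstant Laurent polynomial that is real on the unit circle. Proposition 4 below matches these polynomials up to sign, and injectivity transfers the matching to the features. ∎

**Corollary 2 (Full feature rank).** *Suppose outcomes are independent, and every feature that is independent of $x$ for all $\theta$ is also independent of $\theta$. Then $r_N=r_{\rm feat}$ for every $N\ge1$ and $\gamma>0$.*

*Proof.* Equation (4) gives $r_N\le r_{\rm feat}$. Choose a parameter point where both ranks are maximal and where every feature other than the fixed constants depends on $x$. By the constant rank theorem, $k_N$ is constant on a connected local manifold of codimension $r_N$ through this point. Theorem 1 allows only finitely many feature maps on that manifold. By continuity there is just one, so $r_{\rm feat}\le r_N$. ∎

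### 3.1 The zero curve of one factor

Write $\widehat{\mathbb R}=\mathbb R\cup\{\infty\}$. Let $C\subset\mathbb P^1\times\mathbb P^1$ be the complex zero set of $\kappa$, regarded as a form of bidegree $(N,N)$.

**Lemma 3 (Real structure of the zero curve).**

*(a) No point $(p,p)$ with $p\in\widehat{\mathbb R}$ lies on $C$.*

*(b) For each $q\in\widehat{\mathbb R}$, the form $\kappa(\cdot,q)$ has $N$ distinct zeros, all in $\widehat{\mathbb R}$. The same holds with the variables exchanged.*

*(c) Near $q=\infty$, the curve consists of $N$ graphs $p=\rho_i+c_i/q+O(q^{-2})$, with distinct real $\rho_i$ and nonzero $c_i$. The set of pairs $(\rho_i,c_i)$ is invariant under $(\rho,c)\mapsto(-\rho,c)$.*

*Proof.* In homogeneous coordinates, the value of $\kappa$ on the real diagonal is $\mathbb E|p_0\cos\xi+ip_1\sin\xi|^{2N}>0$. This proves (a).

For (b), put $B_n(t)=\sum_k\binom nk\lambda^{k^2}(-t)^k$. That its zeros are real goes back to Laguerre; we also need them to be simple. We claim that $B_n$ has positive zeros $t_1<\dots<t_n$ with $t_{i+1}>t_i/\lambda^2$. This is clear for $n=1$. Assuming it for $n$, the recurrence

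$$
B_{n+1}(t)=B_n(t)-\lambda tB_n(\lambda^2t)
$$

shows that $B_{n+1}$ has sign $(-1)^i$ at both $t_i$ and $t_i/\lambda^2$. It is positive at zero and has sign $(-1)^{n+1}$ for large $t$. It therefore has one zero in each of the intervals $(0,t_1)$, $(t_i/\lambda^2,t_{i+1})$ and $(t_n/\lambda^2,\infty)$. This proves the claim.

With $\alpha=(p_0+p_1)/2$ and $\beta=(p_0-p_1)/2$, the binary form

$$
\mathbb E(p_0\cos\xi+ip_1\sin\xi)^{2N}
=\sum_k\binom{2N}k\lambda^{(k-N)^2}\alpha^k\beta^{2N-k}
=\lambda^{N^2}\beta^{2N}B_{2N}(-\lambda^{-2N}\alpha/\beta)
$$

thus has $2N$ distinct real projective zeros. By Rolle's theorem, applied after a linear change of variables, every nonzero real directional derivative of such a form again has only simple real zeros. Applying $(q_0\partial_{p_0}-q_1\partial_{p_1})^N$ produces $\frac{(2N)!}{N!}\kappa$. Together with symmetry, this proves (b).

By (a), the zeros at $q=\infty$ are finite. By (b), both partial derivatives in the coordinates $(p,1/q)$ are nonzero at each of them. The implicit function theorem and the identity $\kappa(-p,-q)=\kappa(p,q)$ give (c). ∎

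For $a>0$ and $b\in\mathbb R$, let $C_{a,b}$ be the image of $C$ under $(p,q)\mapsto(ap+b,aq+b)$. These *affine copies* also satisfy (a) and (b). Their branches at $q=\infty$ are graphs $p=\psi(1/q)$ with

$$
\psi(0)=a\rho_i+b,\qquad\psi'(0)=a^2c_i\ne0.\tag{5}
$$

### 3.2 Unique factorization

Call a Laurent polynomial $h=\sum h_kz^k$ *real* if $h_{-k}=\overline{h_k}$. Its degree $d$ is its pole order at both $0$ and $\infty$. It is a *sinusoid* if only the exponents $0,\pm d$ occur.

**Proposition 4 (Unique factorization).** *Let $(f_j)$ and $(\tilde f_j)$ be finite lists of nonconstant real Laurent polynomials. If*

$$
\prod_j\kappa\big(f_j(z),f_j(w)\big)\Big/\prod_j\kappa\big(\tilde f_j(z),\tilde f_j(w)\big)
$$

*is constant, then the lists agree up to signs and order.*

The factors can be reducible, and distinct factors can share components. For instance, $1+f(z)f(w)$ divides $1+f(z)^3f(w)^3$. Ordinary unique factorization of polynomials therefore does not suffice.

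*Proof for $N\ge2$.* Put two functions in the same class if one is a real affine function of the other. Choose a representative $h$ of each class. Every member is $\pm(h-b)/a$ for unique $a>0$ and $b\in\mathbb R$. Let $n_h(a,b)$ be the number of such members in the first list minus the number in the second.

Discard the classes with $n_h\equiv0$, and suppose for contradiction that some class remains. The hypothesis becomes

$$
\prod_hR_h\big(h(z),h(w)\big)=\text{const}\ne0,\qquad
R_h(p,q)=\prod_{a,b}\kappa\Big(\frac{p-b}a,\frac{q-b}a\Big)^{n_h(a,b)}.\tag{6}
$$

The order of $R_h$ along a branch $p=\psi(1/q)$ is the sum of $n_h(a,b)$ over the copies $C_{a,b}$ that contain it. Say that the branch *survives* if this order is nonzero.

*Step 1: each class has surviving branches with two different values of $\psi(0)$.* Either the largest or the smallest value of $|c_i|$ is attained by at least two indices. Otherwise Lemma 3(c) would force both extremes to occur only at $\rho_i=0$, and then $N=1$. Let $I$ be such a set of all maximizing or all minimizing indices. Correspondingly, let $a$ be the largest or smallest scale in the support of $n_h$.

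By (5), the extreme value of $|\psi'(0)|$ arises only from this $a$ and from $i\in I$. The orders along the extreme branches with $\psi(0)=\rho$ therefore sum to

$$
\sum_{i\in I}n_h(a,\rho-a\rho_i).
$$

Let $b$ range over the support of $n_h(a,\cdot)$. At $\rho=\max b+a\max_I\rho_i$ the sum has exactly one nonzero term. The same holds with both maxima replaced by minima. These two values of $\rho$ differ because $|I|\ge2$.

*Step 2: each surviving branch is matched by another class.* Let $h$ have the largest degree $d$ among the remaining classes. Take a surviving branch $\psi$ and a zero $z_0\in\mathbb C^*$ of $h-\psi(0)$, of multiplicity $e$. The equation $h(z)=\psi(1/h(w))$ has a local solution

$$
w=t^{-e},\qquad z=z_0+t^d\,\omega(t),\tag{7}
$$

with $\omega$ holomorphic and $\omega(0)\ne0$.

For small $t\ne0$, the map $(z,w)\mapsto(h(z),h(w))$ is locally invertible at the point (7). Hence $R_h(h(z),h(w))$ has a zero or pole along this curve. By (6), one of the factors belonging to a different class, with representative $g$, vanishes identically along it. Since $g(w)\to\infty$ as $t\to0$, we obtain on (7) the two relations

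$$
h(z)=\psi\big(1/h(w)\big),\qquad g(z)=\tilde\psi\big(1/g(w)\big),\tag{8}
$$

where $\tilde\psi$ is also a branch of an affine copy. Let $e'$ be the multiplicity of $z_0$ as a zero of $g-g(z_0)$. Comparing orders in $t$ gives

$$
e'd=e\deg g,\qquad\text{and hence}\qquad e'\le e.\tag{9}
$$

*Step 3: every remaining class of degree $d$ consists of sinusoids.* Let $h$ represent such a class, and take the two values $\rho\ne\rho'$ from Step 1.

Suppose first that all zeros of $h-\rho$ and $h-\rho'$ are multiple. Then $(zh')^2/[(h-\rho)(h-\rho')]$ has no pole on the sphere, so it equals its value $d^2$ at infinity. The function $H(s)=h(e^{is})$ satisfies $H'^2=-d^2(H-\rho)(H-\rho')$. Differentiating gives $H''=-d^2\big(H-\frac{\rho+\rho'}2\big)$, so $h$ is a sinusoid.

Otherwise, apply Step 2 at a simple zero. Then $e=e'=1$ and $\deg g=d$. By (8), both $1/h(w)$ and $1/g(w)$ are locally invertible functions of $z$. Thus

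$$
g(w)=Ah(w)+B+O(w^{-d})\qquad(w\to\infty)
$$

for some complex $A,B$. In particular, $g_k=Ah_k$ for all $k\ne0,-d$. If $h_k\ne0$ for some $0<k<d$, the equations for $\pm k$ force $A$ to be real. Then $g-Ah$ is real and has no positive exponent, so it is constant. This would put $g$ in the class of $h$. Hence $h$ is a sinusoid in this case too.

*Step 4: the matching function is also a sinusoid.* Apply Step 2 to any surviving branch of $h$ and any zero $z_0$. Since $h$ is a sinusoid, $e\le2$. If $e'=e$, then $g$ has degree $d$ and is a sinusoid by Step 3.

The only other possibility in (9) is $e=2$, $e'=1$ and $\deg g=d/2$. Along (7), $z$ is then a locally invertible function of $1/g(w)$, while $1/h(w)$ is a function of $z$ with a double zero at $z_0$. Moreover, $w^{-d}$ is a locally invertible function of $1/h(w)$. It follows that $w^{-d}=\eta(1/g(w))^2$ for a holomorphic germ $\eta$ with a simple zero at the origin. Consequently $1/g(w)=\eta^{-1}(\pm w^{-d/2})$. All exponents of $g$ are multiples of $d/2$, so $g$ is a sinusoid.

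*Step 5: sinusoids from different classes cannot be matched.* Replace $z$ and $w$ by their $(\deg g)$-th powers, rotate both by a common phase, and change representatives. We may then assume

$$
g=z+z^{-1},\qquad h=\zeta z^\ell+\bar\zeta z^{-\ell},\qquad|\zeta|=1,\quad\ell\in\{1,2\}.
$$

Let $Y$ be the normalization of the Zariski closure of the curve (7) in these coordinates. It is a compact connected Riemann surface on which $z$ and $w$ are nonconstant. Throughout $Y$, each of the pairs $(g(z),g(w))$ and $(h(z),h(w))$ lies on a fixed affine copy of $C$.

Suppose $\zeta\ne\pm1$. Lift the path $w=e^{is}$, $0\le s\le\pi$, to $Y$. By Lemma 3(b), both $g(z)$ and $h(z)$ lie in $\widehat{\mathbb R}$ along it. The first condition means that $|z|=1$ or $z\in\widehat{\mathbb R}$. For real $z\ne0$, the second means that $z=\pm1$. The values $0$ and $\infty$ occur at only finitely many points of $Y$, so continuity gives $|z|=1$ on the whole path. Now $g(z)-g(w)$ is at most zero at $s=0$ and at least zero at $s=\pi$. It vanishes somewhere, contradicting Lemma 3(a).

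Suppose $\zeta=\pm1$. Since the classes differ, $\ell=2$, and we may take $h=g^2$. Put $p=g(z)$ and $q=g(w)$, and lift the path $q=is$, $0\le s\le\infty$. In its interior, Lemma 3(b) shows that $p$ is nonreal and $p^2$ is real. Thus $p$ is purely imaginary there. At the endpoints $p$ also lies in $\widehat{\mathbb R}$, so $p\in\{0,\infty\}$, and $p\ne q$ by Lemma 3(a). Therefore $|p|$ runs from $\infty$ to $0$ while $|q|$ runs from $0$ to $\infty$. At some point $p^2=q^2\in\mathbb R$, contradicting Lemma 3(a) for $h$. ∎

*Proof for $N=1$.* Rescale all functions so that $\kappa$ is proportional to $1+pq$, and cancel pairs that agree up to sign. Suppose a function remains, and let $f$ be one of largest degree $d$.

Let $\nu$ be the greatest common divisor of the orders of its zeros and poles. Then $f$ has a Laurent polynomial $\nu$-th root. This root has constant argument on any arc of the unit circle where $f\ne0$. Multiplying it by a constant phase gives $f=\pm F^\nu$ with $F$ real.

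Let $Y$ be the compact normalization of a component of the curve $F(z)F(w)=e^{i\pi/\nu}$ in $(\mathbb C^*)^2$. Both coordinates are nonconstant on $Y$, and $f(z)f(w)=-1$ there. Some remaining $g$ in the other list, of degree $d'\le d$, must therefore satisfy $g(z)g(w)=-1$ on $Y$.

The rational function $U=g^d/f^{d'}$ is finite and nonzero at $0$ and $\infty$, and $U(z)U(w)=\pm1$ on $Y$. Let $z_0$ be a zero of $f$ or $g$. At a point of $Y$ with $z=z_0$ we have $w\in\{0,\infty\}$, so $U(z_0)$ is finite and nonzero too. Hence $U$ is constant.

The orders of $F$ have greatest common divisor one, so $\nu'=\nu d'/d$ is an integer and $g=bF^{\nu'}$ with $b$ real. On $Y$ this gives $b^2e^{i\pi\nu'/\nu}=-1$. Since $1\le\nu'\le\nu$, we get $\nu'=\nu$ and $b=\pm1$. Thus $g=\pm f$, contrary to the cancellation. ∎

Analyticity alone cannot replace assumption (2). Take $\kappa=1+pq$ and $M_t(u)=(u+t)/(1-tu)$, so that

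$$
1+M_t(u)M_t(u')=\frac{(1+t^2)(1+uu')}{(1-tu)(1-tu')}.
$$

Put $u_1=x$ and define $u_2$ by $(1-tu_1)(1-2tu_2)=\sqrt{(1+t^2)(1+4t^2)}$. For small $x$ and small $t\ne0$, the rational feature maps $(u_1,u_2)$ and $(M_t(u_1),M_{2t}(u_2))$ describe valid means. They have the same one-shot kernel and are not related by a signed permutation.

## 4. Identifiability with joint measurement

For a general schedule, the product formula (4) fails. We use the following condition.

**(Q)** There is no nonzero $a\in\mathbb Z^m$ for which $a\cdot f_\theta(x)$ is independent of $x$ at every $\theta$.

Some input dependence must be assumed. A circuit that ignores its input has $r_N\le1$, however large $r_{\rm out}$ is.

**Theorem 5 (Full Fisher rank).** *Assume (2) and (Q), fix any schedule, and put $r=r_{\rm out}$. There is a set $\mathcal E$ of at most*

$$
m\,(28m^3r^2)^{2m+2}\tag{10}
$$

*shot numbers such that, for each $N\notin\mathcal E$, we have $r_N=r$ for all but at most $rmN^2$ bandwidths $\gamma>0$.*

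The proof first treats a limit in which $\gamma/N$ is fixed, and then returns to finite $N$. We may assume $r\ge1$.

### 4.1 A mean-field limit

Encode a shot by the bit vector $B=(\mathbf1+\sigma)/2$. Its generating polynomial $P_x(t)=\mathbb E\prod_jt_j^{B_j}$ has degree at most one in each variable, and $P_x(\mathbf1)=1$. For independent shots $B,B'$ at inputs $x,y$, put

$$
\Lambda(h)=\log\mathbb E\,e^{h\cdot(B-B')}=\log P_x(e^h)+\log P_y(e^{-h}).
$$

Let $S$ be the sum of $N$ independent copies of $B-B'$, and define

$$
F_N(c,h)=\frac1N\log\mathbb E\,e^{h\cdot S-c\|S\|^2/N},\qquad
F_\infty(c,h)=\min_u\Big[\Lambda(h+u)+\frac{\|u\|^2}{4c}\Big].
$$

Then $\log k_N=NF_N(4\gamma/N,0)$. For $c>0$, the minimizer is the unique solution of

$$
u=-2c\,\nabla\Lambda(h+u).\tag{11}
$$

Since $I+2c\nabla^2\Lambda\succ0$ for $c\ge0$, both $u$ and $F_\infty=\Lambda(h+u)+c\|\nabla\Lambda(h+u)\|^2$ are analytic in all variables, including at $c=0$.

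**Lemma 6 (Polynomial dependence on $1/N$).** *There are polynomials $T_k(\epsilon)$ of degree at most $k$, with coefficients analytic in $(h,\theta,x,y)$, such that the Taylor series of $F_N$ at $c=0$ is $\sum_kT_k(1/N)c^k$ for every $N\in\{1,2,\dots,\infty\}$.*

*Proof.* As in the Curie–Weiss model [12], direct differentiation gives

$$
\partial_cF_N=-\|\nabla_hF_N\|^2-N^{-1}\Delta_hF_N,\qquad F_N(0,h)=\Lambda(h).
$$

For $N=\infty$ this follows from $\partial_cF_\infty=-\|u\|^2/4c^2$ and $\nabla_hF_\infty=-u/2c$. Thus $T_0=\Lambda$ and

$$
(k+1)T_{k+1}=-\sum_{i+j=k}\nabla_hT_i\cdot\nabla_hT_j-\epsilon\,\Delta_hT_k.
$$

Induction proves the degree bound. ∎

### 4.2 Transcendence of the minimizer

We use Ax's theorem [13]: *if $\upsilon_1,\dots,\upsilon_n\in s\,\mathbb C[[s]]$ are linearly independent over $\mathbb Q$, then the $\upsilon_j$ and $e^{\upsilon_j}$ together generate a field of transcendence degree at least $n$ over $\mathbb C(s)$.*

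**Lemma 7 (Full rank in the limit).** *There exist $\theta$, an $r$-dimensional space $V$ of parameter directions, an input $x$, a real polynomial curve $y(s)$, and $c>0$ with the following property. For each nonzero $v\in V$, the function*

$$
\Phi_v(c,s)=\partial_vF_\infty(c,0)\big|_{(\theta,x,y(s))}
$$

*does not vanish identically in $s$.*

*Proof.* By (Q), each function $a\cdot[f_\theta(y_0)-f_\theta(x)]$ with $a\in\mathbb Z^m\setminus\{0\}$ is analytic and not identically zero. Choose $(\theta,x,y_0)$ outside all their zero sets, with outcome rank $r$ at $\theta$. Choose $V$ and inputs $y_1,\dots,y_r$ such that $v\mapsto(\partial_v\pi_{\theta,y_i})_{i=1}^r$ is injective on $V$. Let $y(s)$ be a polynomial curve through all these inputs, with $y(0)=x$ and $y(1)=y_0$.

Let $u(c,s)$ solve (11) at $h=0$. At $s=0$ the function $\Lambda$ is even, so $u(c,0)=0$. At $s=1$,

$$
u(c,1)=c\,[f_\theta(y_0)-f_\theta(x)]+O(c^2).
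$$

Each function $a\cdot u(c,1)$ therefore has only countably many zeros in $c$. Fix $c>0$ avoiding all of them. The analytic functions $u_1(s),\dots,u_m(s)$ then vanish at zero and are linearly independent over $\mathbb Q$.

Let $\varphi_1,\dots,\varphi_k$ be a $\mathbb Z$-basis of the group generated by the real polynomials $\phi_l(\theta,y(s))-\phi_l(\theta,x)$. By (2), the field

$$
L=\mathbb C(s,e^{i\varphi_1},\dots,e^{i\varphi_k})
$$

contains the coefficients of $P_{y(s)}$ and $\partial_vP_{y(s)}$. The $m+k$ functions $u_j$ and $i\varphi_l$ are linearly independent over $\mathbb Q$, as one sees by separating real and imaginary parts. They all lie in $L(e^{u_1},\dots,e^{u_m})$, by (11). This field has $m+k$ generators over $\mathbb C(s)$, so Ax's theorem makes those generators algebraically independent. In particular, $e^{u_1},\dots,e^{u_m}$ are algebraically independent over $L$.

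Introduce the polynomial

$$
Q(t)=t_1\cdots t_m\,P_x(t)\,P_{y(s)}(1/t).\tag{12}
$$

Stationarity of the minimizer gives $\Phi_v=(\partial_vQ/Q)(e^u)$, where $\partial_v$ acts only on the coefficients of $Q$. If $\Phi_v\equiv0$, algebraic independence forces $\partial_vQ$ to be the zero polynomial for all $s$. Hence

$$
\partial_vP_{y(s)}(t)=R(t)\,P_{y(s)}(t),\qquad R(t)=-\frac{\partial_vP_x(1/t)}{P_x(1/t)},\tag{13}
$$

and $R$ does not depend on $s$.

The reduced denominator $R_0$ of $R$ divides every $P_{y(s)}$. If $R_0$ involved $t_j$, the cofactor could not, because $P_{y(s)}$ has degree at most one in $t_j$. Then

$$
\tfrac12\big[1+f_{\theta,j}(y(s))\big]=\partial_{t_j}\log P_{y(s)}(\mathbf1)=\partial_{t_j}\log R_0(\mathbf1)
$$

would be constant, contrary to the choice of $y_0$. Thus $R$ is a polynomial.

For each $j$, some $P_{y(s)}$ involves $t_j$, since $f_{\theta,j}$ is nonconstant on the curve. Comparing degrees in (13) shows that $R$ does not involve $t_j$. So $R$ is constant, and evaluation at $t=\mathbf1$ gives $R=0$. It follows that $\partial_v\pi_{\theta,y_i}=0$ for all $i$, and $v=0$. ∎

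### 4.3 Return to finite shots

*Proof of Theorem 5.* Take the objects from Lemma 7 and a basis $v_1,\dots,v_r$ of $V$. Let $W_N(c,s)$ be the Wronskian in $s$ of the functions $\partial_{v_i}F_N(c,0)$. Linearly independent analytic functions have a Wronskian that is not identically zero. We can therefore fix $s_*$ with $W_\infty(\cdot,s_*)\not\equiv0$. Let $\mu$ be its order of vanishing at $c=0$.

By Lemma 6, the coefficient of $c^\mu$ in $W_N(c,s_*)$ is a polynomial in $1/N$ of degree at most $\mu$. Its constant term is nonzero. Let $\mathcal E$ be the set of positive integers $N$ at which it vanishes, so that $|\mathcal E|\le\mu$. Appendix A bounds $\mu$ by (10).

For $N\notin\mathcal E$, the function $W_N(\cdot,s_*)$ is not identically zero. Since $\partial_vk_N=Nk_N\,\partial_vF_N$, the Wronskian of the functions $\partial_{v_i}k_N$ equals $(Nk_N)^rW_N$. Also, $k_N=\mathbb E\lambda^{\|S\|^2}$ is a polynomial in $\lambda$ of degree at most $mN^2$. At $s_*$, this Wronskian is thus a nonzero polynomial in $\lambda$ of degree at most $rmN^2$.

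Away from its zeros, the functions $\partial_{v_i}k_N$ are linearly independent. By analyticity they remain so on $D\times D$. Hence $r_N\ge r$, and (3) gives equality. ∎

**Corollary 8 (Fixed bandwidth).** *Under Theorem 5, every $\gamma$ outside a countable set gives $r_N=r_{\rm out}$ for all $N\notin\mathcal E$. If the outcome probabilities are trigonometric polynomials in $(\theta,x)$ with rational frequencies and algebraic coefficients, every algebraic $\gamma>0$ has this property.*

*Proof.* The first claim follows by taking a union over $N$. For the second, fix $N\notin\mathcal E$. The determinant $\det[\partial_{v_i}k_N(x_l,y_l)]_{i,l=1}^r$, with the $v_i$ suitable coordinate directions, is a nonzero trigonometric polynomial with coefficients in $\overline{\mathbb Q}[\lambda]$. For algebraic $\gamma>0$, the number $\lambda=e^{-4\gamma/N^2}$ is transcendental by the Hermite–Lindemann theorem. No nonzero coefficient vanishes there. ∎

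The second statement covers the exact circuit grammar of [1], provided (Q) holds.

### 4.4 An exponential shot threshold

**Proposition 9 (Exceptional shot numbers are necessary).** *For every $m$ there is a circuit family on $m+1$ qubits, with local Z readout on $m$ of them, that satisfies (Q) and has $r_\infty=1$ and $r_{\rm feat}=2m$. Separate measurement gives $r_N=2m$ for all $N$ and $\gamma$. Joint measurement gives*

$$
r_{\rm out}=2^{m+1}-2,\qquad r_N\le\binom{N+2}2.
$$

*The least $N$ at which joint measurement attains $r_{\rm out}$ for some bandwidth lies between $2^{m/2+1}-2$ and $2^{O(m^2)}$.*

*Proof.* Prepare an ancilla in $R_y(x)|0\rangle$. Controlled on its value $b$, prepare $\sum_\sigma\sqrt{\pi_b(\sigma)}\,|\sigma\rangle$. Here $\pi_0$ and $\pi_1$ are arbitrary positive distributions, parametrized by spherical angles. Then

$$
\pi_{\theta,x}=\cos^2(x/2)\,\pi_0+\sin^2(x/2)\,\pi_1.
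$$

This family determines both distributions, so $r_{\rm out}=2(2^m-1)$. The features determine the two mean vectors, which vary freely. This gives (Q) and $r_{\rm feat}=2m$. The ideal kernel depends only on the distance between the two mean vectors, so $r_\infty=1$. Corollary 2 handles separate measurement.

Under joint measurement, $k_N$ is a symmetric polynomial of degree at most $N$ in each of $\cos x$ and $\cos y$. Such polynomials form a space of dimension $\binom{N+2}2$. Requiring this dimension to be at least $2^{m+1}-2$ gives the lower bound on $N$. Some $N\le|\mathcal E|+1$ lies outside $\mathcal E$, so (10) gives the upper bound. ∎

Grouping observables therefore has opposite effects in the two regimes. At one shot it lowers the rank of this family from $2m$ to at most three. At large $N$ and generic bandwidth it raises the rank to $2^{m+1}-2$.

## 5. Exact ranks for three circuit families

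We take the circuits and their ideal ranks from [1].

**Proposition 10 (Recovered ranks).** *The mean kernel ranks in Table 1 hold for every $N\ge1$ and $\gamma>0$. The Kyriienko-type family also satisfies (Q), so its two listed readouts have rank $3n$ under every schedule, outside the exceptions of Theorem 5.*

*Proof.* The Hubregtsen features are $-\sin\theta_q\cos x_{q\bmod2}$, for $q=0,\dots,3$. They have rank four. The circuit is a product state followed by diagonal gates, so its Z outcomes are independent even when measured together. Corollary 2 applies.

The ChebyshevRx Bloch vectors are $(0,-\sin a\cos c,\cos a\cos c)$ and $(0,-\sin b\cos c,\cos b\cos c)$. In the coordinates $\phi_j=\arccos x_j$,

$$
a=\theta_0\phi_0+\theta_2,\qquad b=(\theta_1+\theta_5)\phi_1+\theta_3+\theta_7,\qquad c=\theta_4\phi_0+\theta_6.
$$

The map from $(a,b,c)$ to the features is generically an immersion. The feature rank is therefore six, one for each slope and intercept. The two X features vanish identically, and Corollary 2 again applies.

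The Kyriienko-type circuit prepares a product state with Bloch vectors $e_q(x)=(\sin\alpha_q(x),0,\cos\alpha_q(x))$. Each $\alpha_q$ is a nonconstant linear function of the $\phi_j$. It then applies independent rotations $R_q\in SO(3)$, in Euler angles, and a CNOT network $E$.

Let $(X_q,Y_q,Z_q)$ denote the components of $R_qe_q(x)$. Conjugation by $E$ sends the local Z observables to Z strings whose incidence matrix $A$ is invertible modulo two, hence over $\mathbb R$. The corresponding features are $\prod_qZ_q^{A_{jq}}$. If a direction $v$ annihilates all features at a generic parameter point, logarithmic differentiation gives $\partial_vZ_q=0$ for every $q$. The X observables similarly give $\partial_vX_q=0$, and unit length gives $\partial_vY_q=0$. The vectors $e_q(x)$ span a plane, so $\partial_vR_q=0$. Euler angles are generically local coordinates, so $v=0$ and $r_{\rm feat}=3n$.

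To verify (Q), split $\sum_ja_jE^\dagger O_jE$ into components $A_S$ with Pauli support $S\ne\varnothing$. Then

$$
a\cdot[f(x)-f(y)]=\sum_S\Big\langle A_S,\ \Big(\bigotimes_{q\in S}R_q\Big)\Big(\bigotimes_{q\in S}e_q(x)-\bigotimes_{q\in S}e_q(y)\Big)\Big\rangle.
$$

The representations $\bigotimes_{q\in S}R_q$ of $SO(3)^n$ are absolutely irreducible and pairwise inequivalent. Their matrix coefficients are therefore linearly independent. Each tensor $\bigotimes_{q\in S}e_q(x)$ is nonconstant, so identical vanishing forces every $A_S=0$, and hence $a=0$. In particular no feature is input-independent. Corollary 2 and Theorem 5 finish the proof. ∎

For the Hubregtsen family, Theorem 1 also gives the global equivalence classes. The mean kernel determines exactly the two unordered pairs $\{|\sin\theta_0|,|\sin\theta_2|\}$ and $\{|\sin\theta_1|,|\sin\theta_3|\}$. It therefore separates the two regular points that the one-product construction of [1] leaves indistinguishable.

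## 6. Limits and implications

The recovered dependence is small when all shots are pooled. The Hessian of $\delta\mapsto e^{-\gamma\|\delta\|^2}$ has norm at most $2\gamma$. The error in the estimated feature difference has mean zero and mean square at most $2m/N$. Taylor's theorem gives

$$
|k_N-k_\infty|\le2\gamma m/N.
$$

To retain the effect with a growing budget, one can fix $N$ and average the kernel over $b$ independent batches. The mean remains $k_N$, and the variance of each entry is at most $1/(4b)$.

The estimator matters as well. An unbiased estimate of the squared distance keeps every ideal symmetry in its mean. For the plug-in estimator with independent outcomes, Theorem 1 restricts exact circuit simplification: a rewrite preserves the mean kernel only if it preserves the nonconstant features up to signs and order. For example, the ChebyshevRx parameter $\theta_2$ is certified inactive for the ideal kernel in [1], but under separate measurement it is active at every finite $N$.

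Theorem 5 bounds the number of exceptional shot numbers, not their size. We have not closed the gap between the two bounds in Proposition 9, or decided whether exceptional bandwidths occur. Global equivalence under joint measurement, and ranks when (Q) fails, remain open.

## 7. Conclusion

With independent outcomes, the rigid-motion ambiguity of a projected quantum kernel appears only in the infinite-shot limit. Every finite shot number determines the input-dependent features up to signs and order. With joint outcomes and rationally independent features, the mean kernel at large $N$ and generic bandwidth has the largest rank that any statistic of those measurements could have. The shot number and measurement schedule therefore belong to the specification of a kernel's identifiability, alongside its readout and metric.

## Appendix A. Counting exceptional shot numbers

We bound the order $\mu$ from Section 4.3. Gabrielov's estimate [14, Theorem 3] concerns a polynomial vector field on $\mathbb C^n$ of degree at most $q\ge1$, and a polynomial of degree at most $p\ge n-1$. At a nonsingular point of the field, the polynomial either vanishes identically on the trajectory or vanishes along it to order at most

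$$
2^{2n-1}\sum_{k=1}^n\,[p+(k-1)(q-1)]^{2n}.\tag{14}
$$

Put $t=e^u$. All degrees below are total degrees in $(c,t)$, and coefficients may be analytic functions of $s$. The polynomial $Q$ in (12) has degree at most $2m$, and $\Lambda(u)=\log Q(t)-\sum_ju_j$. The entries of $Q^2\nabla\Lambda$, $Q^2\nabla^2\Lambda$ and $Q^2\partial_s\nabla\Lambda$ are therefore polynomials of degree at most $4m$. Differentiating (11) gives

$$
(I+2c\nabla^2\Lambda)\,\partial_su=-2c\,\partial_s\nabla\Lambda,\qquad
(I+2c\nabla^2\Lambda)\,\partial_cu=-2\nabla\Lambda.
$$

Let $J=\det[Q^2(I+2c\nabla^2\Lambda)]$. By Cramer's rule, $J$, $J\partial_su_j$ and $J\partial_cu_j$ are given by polynomials of degree at most $m(4m+1)\le5m^2$.

Put $H=QJ$ and $\delta=7m^2$. Then $\deg H\le\delta$, and $H=J=1$ at $(c,t)=(0,\mathbf1)$. The total derivative in $s$ is

$$
\mathcal D=\partial_s+\sum_j(\partial_su_j)\,t_j\partial_{t_j}.
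$$

The operator $H\mathcal D$ maps polynomials to polynomials and raises degree by at most $\delta$. Since $\Phi_v=J\,\partial_vQ/H$, induction gives

$$
\mathcal D^k\Phi_v=A_{v,k}/H^{2k+1},\qquad\deg A_{v,k}\le(2k+1)\delta.
$$

As $\sum_{k=0}^{r-1}(2k+1)=r^2$, we obtain $W_\infty=A/H^{r^2}$ with $\deg A\le\delta r^2$.

Now fix $s=s_*$. The curve $c\mapsto(c,e^{u(c,s_*)})$ is the trajectory through $(0,\mathbf1)$ of

$$
J\partial_c+\sum_j(J\partial_cu_j)\,t_j\partial_{t_j}.
$$

This polynomial vector field has degree at most $\delta$ and is nonsingular at that point. The polynomial $A$ vanishes along the trajectory to the finite order $\mu$. Apply (14) with $n=m+1$, $p=\delta r^2$ and $q=\delta$. Each bracket is at most $14m^3r^2$, so

$$
\mu\le\frac{m+1}2\,(28m^3r^2)^{2m+2}\le m\,(28m^3r^2)^{2m+2}.\qquad∎
$$
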